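# Online Bipartite Matching with Random Arrivals: A Proof of the 0.696 Bound by Hand

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Mahdian and Yan [8] proved that the ranking algorithm is 0.696-competitive for unweighted online bipartite matching when the online nodes arrive in uniformly random order. Their proof depends on the numerical solution of a linear program with more than $10^5$ variables. The later bound of 0.698, due to Peng and Tang [10], is also certified by computer. In this paper we give a short, self-contained proof of the 0.696 bound that can be checked entirely by hand.

The proof has two steps. First, we split each matched edge between its endpoints by an explicit two-piece rule, and bound the loss on an edge of the optimal matching in terms of two monotone curves in the unit square. Second, we show that the loss is controlled by the two points where these curves cross the anti-diagonal. What remains is one polynomial inequality, which we prove by completing a square.

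## 1. INTRODUCTION

In online bipartite matching, one side of a graph (the girls) is known in advance. The nodes of the other side (the boys) arrive one at a time, and each must be matched on arrival or not at all. The ranking algorithm of Karp, Vazirani, and Vazirani [7] orders the girls at random and gives each boy his first free neighbor. Its competitive ratio under adversarial arrivals is $1-1/e$. Goel and Mehta [3] introduced the random arrivals model, in which the order of the boys is uniformly random. Karande, Mehta, and Tripathi [6] and Mahdian and Yan [8] showed that ranking does better in this model, with ratios 0.653 and 0.696 respectively.

The bound of $1-1/e$ now has very short proofs [1, 2]. The bound of 0.696 has needed a computer: Mahdian and Yan derive a family of strongly factor-revealing LPs and solve its fiftieth member, which they report takes about ten hours.

We prove the same theorem with elementary calculus. For every finite unweighted bipartite graph, ranking with uniformly random arrivals matches in expectation at least 0.696 times as many pairs as a maximum matching. The proof uses no LP, discretization or numerical table, and it relies on no earlier result.

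### Our Technique.

Give every node a uniformly random priority in $(0,1)$. When a node of priority $x$ is matched to one of priority $y$, we credit it with

$$
g(x,y)=\begin{cases}\dfrac{y}{x+y} & \text{if } x+y<1,\\[2mm] \dfrac12+\dfrac25\,(y-x) & \text{if } x+y\ge 1.\end{cases} \tag{1}
$$

The two endpoints of a matched edge together receive 1. It therefore suffices to show that the endpoints of every edge of the graph together receive at least 0.696 in expectation.

Their credits can be bounded in terms of two monotone curves, one for each endpoint. The difficulty is to find the worst pair of curves, and rule (1) is designed to avoid that search. Above the anti-diagonal $x+y=1$, whatever one curve adds to the loss by rising is cancelled by a term belonging to the other curve. Below the anti-diagonal, the loss can be bounded pointwise. Only the two crossing points remain.

### Related Work.

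Sharing the gain of a matched edge between its endpoints is the randomized primal-dual method of Devanur, Jain, and Kleinberg [2]. Huang, Tang, Wu, and Zhang [4] let the shares depend on both priorities, introduced the threshold curves, and proved a ratio of 0.6534 for a vertex-weighted version of ranking. That is the best bound we know of with a purely analytic proof. They also reduce to two parameters, but Jin and Williamson [5], who obtained 0.6629 by computer, showed that their reduction cannot give more than 0.6688 for a broad class of sharing rules.

The closest work is that of Peng and Tang. In [9] they formulate the full optimization problem over pairs of curves and obtain 0.6862 with an LP solver. In [10] they obtain 0.698 from a 240-step score function and a maximum-flow computation. Their results also cover weighted graphs. We match neither the constant 0.698 nor that generality; our contribution is a simpler proof of the theorem of [8].

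Section 3 adapts the framework of [4, 9] to a sharing rule that is not monotone. Both branches of (1) have precedents. The upper branch has the additive form used in [4], and the lower branch is the score-balanced rule of [10] with a linear score. To our knowledge, joining them along the anti-diagonal is new, as is the argument of Section 4.

## 2. PRELIMINARIES

### Setting.

Let $G$ be a finite bipartite graph on boys and girls, and let $MM(G)$ be the size of a maximum matching. An algorithm has competitive ratio $\alpha$ in the random arrivals model if, for every $G$, its expected matching size is at least $\alpha\cdot MM(G)$. The expectation is over the algorithm's coins and a uniformly random order of the boys. We write $r^+=\max\{r,0\}$.

### The Ranking Algorithm.

Every node draws an independent uniform *priority* from $(0,1)$. The boys arrive in decreasing order of priority, and each takes his free neighbor of highest priority, if he has one. The two orders are independent and uniform, so this is the ranking algorithm with random arrivals. Ties have probability zero and are broken in a fixed way. An unmatched node is said to have a partner of priority 0.

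### Gain Sharing.

A node of priority $x$ whose partner has priority $y\in[0,1]$ receives the *gain* $g(x,y)$ defined in (1). We have $g\ge 0$, $g(x,0)=0$, and $g(x,y)+g(y,x)=1$ for $x,y\in(0,1)$. Hence the gains of all nodes sum to the size of the matching produced.

The function $g(x,\cdot)$ increases on $[0,1-x)$ and on $[1-x,1]$, but it may jump down at $1-x$. Define

$$
k(x)=g(x,1-x)=\frac9{10}-\frac45x,\qquad g^-(x,y)=\min\{g(x,y),\,k(x)\}.
$$

For $y'\ge y$ we then have

$$
g(x,y')\ge g^-(x,y), \tag{2}
$$

$$
g(x,y')\ge g(x,y)\quad\text{if } y\le x. \tag{3}
$$

Both are clear unless $y<1-x\le y'$. In that case $g(x,y')\ge k(x)$, which gives (2). If also $y\le x$, then $g(x,y)\le\min\{\frac12,1-x\}$. This is at most $k(x)=\frac15\cdot\frac12+\frac45(1-x)$, which gives (3).

## 3. DERIVING A FACTOR-REVEALING INEQUALITY

In this section we bound the loss on a single edge in terms of two curves. We begin with the symmetry between the two sides, which goes back to [7].

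**Lemma 3.1 (Duality Principle).** *Suppose instead that the girls arrive in decreasing order of priority, each taking her free neighbor of highest priority. The resulting matching is the same.*

*Proof.* We use induction on the number of edges; the claim is trivial if there are none. Let $u$ be the highest-priority boy who has a neighbor, and let $v$ be his highest-priority neighbor. When the boys choose, $u$ takes $v$. When the girls choose, no girl before $v$ is adjacent to $u$, and $v$ has no neighbor above $u$, so $v$ takes $u$. In both runs, all other nodes choose exactly as they would in $G-u-v$, to which the induction hypothesis applies. □

### 3.1 Two Threshold Curves

For the rest of this section, fix an edge between a boy $u$ and a girl $v$, and fix the priorities of all other nodes. Let $x$ and $y$ be the priorities of $u$ and $v$. The *loss* on this edge is

$$
\Lambda=\int_0^1\!\!\int_0^1\bigl(1-\mathrm{gain}(u)-\mathrm{gain}(v)\bigr)\,dx\,dy .
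$$

Let $p(x)$ be the priority of the partner of $u$ when the algorithm runs on $G-v$. Let $q(y)$ be the priority of the partner of $v$ when it runs on $G-u$.

#### 3.1.1 Monotonicity Property

**Lemma 3.2.** *The functions $p$ and $q$ are nondecreasing. In $G$, the partner of $u$ has priority at least $p(x)$, and the partner of $v$ has priority at least $q(y)$.*

*Proof.* By duality it suffices to consider $u$. Until $u$ arrives, the run on $G-v$ follows the run on $G-u-v$. Raising $x$ makes him arrive earlier, when the set of free girls is at least as large. So $p$ is nondecreasing.

Next, after each arrival, every girl who is free in the run on $G-v$ is also free in the run on $G$. This holds initially, and each arrival preserves it: if the boy's choice in $G$ is free in $G-v$, then he chooses her there too. Thus $u$ does at least as well in $G$ as in $G-v$. □

#### 3.1.2 Dominance Property

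Define two regions of the unit square:

$$
A=\{(x,y):y<p(x)\},\qquad B=\{(x,y):x<q(y)\}.
$$

**Lemma 3.3.** *On $A$, the partner of $u$ in $G$ has priority exactly $p(x)$. On $B$, the partner of $v$ in $G$ has priority exactly $q(y)$. Almost everywhere outside $A\cup B$, the nodes $u$ and $v$ are matched to each other.*

*Proof.* Let the girls choose, as Lemma 3.1 permits. The runs on $G$ and $G-v$ agree until the turn of $v$. So if $u$ has a partner of priority above $y$ in either run, he has the same partner in the other. Symmetrically, if $v$ has a partner of priority above $x$ in either $G$ or $G-u$, she has the same partner in the other. This proves the first two claims.

Now suppose that there are no ties and that $u$ is not matched to $v$. When $u$ arrives, either he takes a girl of priority above $y$, or $v$ has been taken by a boy of priority above $x$. By the previous paragraph, $p(x)>y$ or $q(y)>x$. □

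### 3.2 Crossing Levels

By a *curve* we mean a nondecreasing function from $(0,1)$ to $[0,1]$. Let $a(y)$ be the length of the row of $A$ at height $y$; this row is an interval from $1-a(y)$ to $1$. Likewise, let $b(x)$ be the length of the column of $B$ at $x$.

The *crossing level* of $p$ is $t=1-\inf\{x:x+p(x)\ge1\}$, with $t=0$ if the set is empty. Informally, $p$ crosses the anti-diagonal at $(1-t,t)$. By monotonicity,

$$
\begin{aligned}
&p(x)\le t\ \text{ for } x<1-t, &\qquad& p(x)\ge t\ \text{ for } x>1-t,\\
&a(y)\ge t\ \text{ for } y<t, && a(y)\le t\ \text{ for } y>t.
\end{aligned}\tag{4}
$$

The crossing level $s$ of $q$ is defined in the same way, and (4) also holds with $q,b,s$ in place of $p,a,t$.

### 3.3 Putting Everything Together

For a pair of curves $p,q$, define

$$
\begin{aligned}
\ell_p(x)&=p(x)\bigl(1-g(x,p(x))\bigr)-b(x)\,g^-(x,p(x)),\\
\ell_q(y)&=q(y)\bigl(1-g(y,q(y))\bigr)-a(y)\,g^-(y,q(y)).
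\end{aligned}
$$

**Lemma 3.4.** *After possibly lowering one of the two curves, the regions $A$ and $B$ are disjoint and*

$$
\Lambda\le\int_0^1\ell_p(x)\,dx+\int_0^1\ell_q(y)\,dy. \tag{5}
$$

*Proof.* By symmetry assume $s\le t$. Let $\tilde q(y)=\min\{q(y),1-a(y)\}$. This is a curve. Its region $\tilde B$ is disjoint from $A$ and equals $B\setminus A$ up to a null set.

We claim that $g(y,q(y))\ge g(y,\tilde q(y))$. This is clear unless $\tilde q(y)<1-y\le q(y)$, so assume these two inequalities.

- Since $\tilde q(y)\ne q(y)$, we have $\tilde q(y)=1-a(y)$, and hence $a(y)>y$. Then $a(y)\ge t$: this follows from (4) if $y<t$, and is immediate otherwise.
- Since $q(y)\ge1-y$, (4) applied to $q$ gives $y\ge1-s\ge1-t$.

Therefore $\tilde q(y)\le1-t\le y$, and the claim follows from (3).

Now apply Lemmas 3.2 and 3.3, together with (2) and the claim.

- On $A$, the gain of $u$ is $g(x,p(x))$, and that of $v$ is at least $g^-(y,\tilde q(y))$.
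- On $\tilde B$, the gain of $v$ is at least $g(y,\tilde q(y))$, and that of $u$ is at least $g^-(x,p(x))$.
- Almost everywhere else, the two gains sum to 1.

Integrating the terms in $x$ by columns and the terms in $y$ by rows gives (5) for the pair $p,\tilde q$. □

## 4. BOUNDING THE LOSS

We now bound the right-hand side of (5) for any two curves with disjoint regions. Let $t$ and $s$ be their crossing levels. Then $s+t\le1$, since otherwise (4) would place the rectangle $(1-t,s)\times(1-s,t)$ in both regions.

### 4.1 An Illustrative Example

When $x+y\ge1$, the product $y(1-g(x,y))$ equals

$$
D(x,y)=y\Bigl(\frac12+\frac25x-\frac25y\Bigr).
$$

Define

$$
T(t)=\int_{1-t}^1D(x,t)\,dx=\frac9{10}t^2-\frac35t^3 .
$$

Suppose that $s+t=1$ and that the regions are two rectangles meeting at a corner, $A=(s,1)\times(0,t)$ and $B=(0,s)\times(t,1)$. The right-hand side of (5) is then

$$
T(s)+T(t)=\frac9{10}(1-2st)-\frac35(1-3st)=\frac3{10},
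$$

wherever the corner lies. This is the reason for the slope $2/5$ in (1). We show next that arbitrary curves can add less than $0.004$ to this value.

### 4.2 The Technique

Let $w=1-s-t$, and define the polynomials

$$
\Pi(x,z)=x-x^2(1+z)+\frac54\Bigl(x\bigl(z+\tfrac15\bigr)-\tfrac1{10}\Bigr)^2,
\qquad
F(s,t)=T(t)+\int_0^w\Pi(1-t-z,\,z)\,dz .
$$

**Lemma 4.1.** *If the regions of the curves $p$ and $q$ are disjoint, then*

$$
\int_0^1\ell_p(x)\,dx+\int_0^1\ell_q(y)\,dy\le F(s,t)+F(t,s)+\frac1{3200}.
$$

*Proof.* Let $K(x,b)=k(x)b-b^2/5$. We will show that

$$
\int_0^1\ell_p(x)\,dx\le\frac1{6400}+F(s,t)+\int_t^1K(y,a(y))\,dy-\int_s^1K(x,b(x))\,dx. \tag{6}
$$

When (6) is added to the symmetric inequality for $q$, the integrals of $K$ cancel and the lemma follows.

Write $p,b,k$ for the values of these functions at $x$, and let $\gamma=g(x,p)$. If $x<1-t$, then $p\le t$ and $x+p<1$. Hence $\gamma=p/(x+p)\le1-x$ and $p(1-\gamma)=x\gamma$, so

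$$
\ell_p(x)=x\gamma-b\min\{\gamma,k\}\qquad\text{for } x<1-t. \tag{7}
$$

We divide $(0,1)$ into three intervals.

*Case 1: $x<s$.* Here $b\ge s>x$. If $\gamma\le k$, then (7) is at most 0. Otherwise $k<\gamma\le1-x$, which forces $x<\frac12$ and $k>\frac12$. In that case

$$
\ell_p(x)\le x(\gamma-k)-(s-x)k\le\frac{x(1-2x)}{10}-\frac{s-x}2\le\frac1{80}-\frac{s-x}2 .
$$

Thus

$$
\int_0^s\ell_p(x)\,dx\le\int_0^\infty\Bigl(\frac1{80}-\frac r2\Bigr)^{+}dr=\frac1{6400}.
$$

*Case 2: $s<x<1-t$.* Here $b\le s<x$. By (7),

$$
\ell_p(x)+K(x,b)=x\gamma+b(k-\gamma)^+-\frac{b^2}5 .
$$

Since $b\le x$, the right-hand side is nondecreasing in $\gamma$. With $z=1-t-x$ we have

$$
\gamma\le\frac t{x+t}=1-\frac x{1-z}\le1-x(1+z).
$$

Substitute this upper bound for $\gamma$. Then $k-\gamma$ becomes $r=x(z+\frac15)-\frac1{10}$, and $br^+-b^2/5\le\frac54r^2$. Hence $\ell_p(x)+K(x,b)\le\Pi(x,z)$, and

$$
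\int_s^{1-t}\bigl(\ell_p(x)+K(x,b(x))\bigr)\,dx\le\int_0^w\Pi(1-t-z,\,z)\,dz .
$$

*Case 3: $x>1-t$.* Here $p\ge t>1-x$, so $\gamma\ge k$ and $\ell_p(x)=D(x,p)-bk$. Therefore

$$
\ell_p(x)+K(x,b)\le D(x,p)=D(x,t)+\int_t^{p}\Bigl(k(y)-\frac25(1-x)\Bigr)dy,
$$

because the integrand is $\partial D/\partial y$. Now integrate over $x\in(1-t,1)$. The first term gives $T(t)$. By (4), the second term gives an integral over the whole part of $A$ above height $t$. Taking this integral by rows, the row at height $y$ contributes

$$
\int_{1-a(y)}^1\Bigl(k(y)-\frac25(1-x)\Bigr)dx=K(y,a(y)).
$$

Hence

$$
\int_{1-t}^1\bigl(\ell_p(x)+K(x,b(x))\bigr)\,dx\le T(t)+\int_t^1K(y,a(y))\,dy .
$$

The three cases add up to (6). □

### 4.3 The Competitive Ratio of Ranking

**Lemma 4.2.** *If $s,t\ge0$ and $s+t\le1$, then $F(s,t)+F(t,s)\le0.3036$.*

*Proof.* Let $d=(t-s)/2$, so that $|d|\le(1-w)/2$. Carrying out the integration (Appendix A) gives

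$$
F(s,t)+F(t,s)=f(w)+d^2\Bigl(\frac{5w^3}6-\frac{w^2}2-\frac w{10}\Bigr), \tag{8}
$$

where

$$
f(w)=\frac3{10}+\frac w{20}-\frac{w^2}4+\frac{13w^3}{40}-\frac{w^4}4+\frac{w^5}{12}.
$$

Since $0\le w\le1$, the coefficient of $d^2$ is at most $w^3/3$. So the last term of (8) is at most $w^3(1-w)^2/12\le w^2/48$. On the other hand,

$$
0.3036-f(w)=\Bigl(\frac3{50}-\frac{5w}{12}+\frac{2w^2}5\Bigr)^2+\frac{511}{18000}\,w^2+\frac{w^3}{120}+w^4\Bigl(\frac9{100}-\frac w{12}\Bigr).
$$

Every term on the right is nonnegative, and $511/18000>1/48$. □

We can now prove the main result.

**Theorem 4.3.** *On every finite unweighted bipartite graph $G$, the ranking algorithm with uniformly random arrivals produces a matching of expected size at least $0.696\cdot MM(G)$.*

*Proof.* Take any edge $(u,v)$, and condition on the priorities of the other nodes. Lemmas 3.4, 4.1 and 4.2 give

$$
\Lambda\le0.3036+\frac1{3200}<0.304 .
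$$

Averaging over the other priorities, $\mathrm E[\mathrm{gain}(u)+\mathrm{gain}(v)]\ge0.696$. Sum this over the edges of a maximum matching. Gains are nonnegative and add up to the size of the algorithm's matching, so the theorem follows. □

As in [8], the theorem extends to a fixed number of boys whose neighborhoods are drawn i.i.d. from an unknown distribution. Conditioned on the multiset of neighborhoods, the order is uniformly random, so ranking obtains at least 0.696 times the expected optimum.

We have chosen the constants for ease of verification. The true competitive ratio of ranking in the random arrivals model is at least 0.698 [10] and at most 0.727 [6].

## APPENDIX

## A. THE INTEGRATION IN LEMMA 4.2

Let $m=(s+t)/2=(1-w)/2$, so that $s=m-d$ and $t=m+d$. Since $T$ is cubic and $\Pi$ is quadratic in $x$,

$$
F(s,t)+F(t,s)=2F(m,m)+d^2\Bigl(T''(m)+\int_0^w\frac{\partial^2\Pi}{\partial x^2}\,dz\Bigr).
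$$

Here $T''(m)=\frac95w$ and $\partial^2\Pi/\partial x^2=-\frac{19}{10}-z+\frac52z^2$. This gives the coefficient of $d^2$ in (8).

To compute $F(m,m)$, put $h=w/2$ and $z=h-r$, with $-h\le r\le h$. Then $1-m-z=\frac12+r$, and the integrand is

$$
\Pi\bigl(\tfrac12+r,\,h-r\bigr)=\bigl(\tfrac12+r\bigr)-\bigl(\tfrac12+r\bigr)^2(1+h-r)+\frac54\Bigl(\frac h2+\bigl(h-\tfrac3{10}\bigr)r-r^2\Bigr)^2 .
$$

Its even part in $r$ is

$$
\frac14-\frac h4+\frac{5h^2}{16}+\Bigl(\frac9{80}-3h+\frac{5h^2}4\Bigr)r^2+\frac54r^4 ,
$$

so its integral over $[-h,h]$ is

$$
\frac h2-\frac{h^2}2+\frac{7h^3}{10}-2h^4+\frac{4h^5}3 .
$$

Also,

$$
T(m)=T\bigl(\tfrac12-h\bigr)=\frac3{20}-\frac{9h}{20}+\frac{3h^3}5 .
$$

Adding the last two expressions, doubling, and substituting $h=w/2$ gives $2F(m,m)=f(w)$.
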